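\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\A{\mathcal{A}}
\def\e{\mathrm{E}}
\def\p{\partial}
\def\dd{\mathrm{d}}
\def\Vb{\bm{V}}
\def\Wb{\bm{W}}
\def\Yb{\bm{Y}}
\def\vb{\bm{v}}
\def\wb{\bm{w}}
\def\yb{\bm{y}}

\begin{document}
\begin{frontmatter}

\title{High-dimensional factor copula models can be rotated only under a hidden linear structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The latent variables of a Gaussian factor model can be rotated without changing the observed distribution. We ask which factor copula models share this defect, when the number of observed variables increases to infinity. The linking copulas are real analytic and come from a super-population in which the links to different latent variables vary separately. We prove a dichotomy for any number of factors. Either the latent variables, their order and all linking copulas are determined up to reflection, or two consecutive levels of the model become a linear location-scale model after monotone transforms. For models built from the Gaussian, Student $t$, Frank, Clayton, Gumbel, Joe and BB1 families, identifiability fails exactly when two consecutive levels are both Gaussian, or are $t_\nu$ followed by $t_{\nu+1}$. A model with log-gamma latent variables shows that non-elliptical exceptions also exist. Outside the linear case, links and latent variables can be estimated consistently without known copula families, structural zeros or a rotation criterion.
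\end{abstract}

\begin{keyword}
bi-factor \sep factor rotation \sep identifiability \sep proxy variables \sep super-population \sep tail dependence
\end{keyword}
\end{frontmatter}

\section{Introduction}

Factor copula models \cite{kj13,kj15} explain the dependence of many observed variables through a few latent variables. Each observed variable is joined to the latent variables by a sequence of bivariate linking copulas, which can have tail dependence and tail asymmetry. With two or more latent variables and Gaussian links, the model inherits the rotational indeterminacy of classical factor analysis. For other links, identifiability has mostly been judged numerically, from the curvature of fitted likelihoods; see \cite{kj13,nj15}.

The issue is basic for the estimation of latent variables. Fan and Joe \cite{fj}, extending \cite{kj22}, show that conditional expectation proxies are consistent as the number $D$ of observed variables increases, when the linking copulas are known or lie in known identifiable families. Their analysis of non-identifiability is for Gaussian models. When neither the families nor a group structure is known, they suggest starting from a varimax rotation of a Gaussian fit. This leaves a prior question open. If the links are unknown, is there a unique set of latent variables to estimate?

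In this paper we show that there is, unless the model is linear in disguise. The main device is the super-population of linking copulas used in \cite{fj}. If a second set of latent variables exists, the conditional quantiles of every observed variable satisfy one differential identity, with coefficients common to all variables. We compare four variables, obtained by crossing two links at one level with two links at another. All unknown coefficients cancel, and what remains is that two vector fields on an interval commute. This forces a location-scale structure. For the usual copula families the result is a necessary and sufficient condition, and the only exceptions are Gaussian and Student $t$ rotations.

Earlier results cover other settings. With one latent variable, asymptotic identifiability for monotone binary items is proved in \cite{douglas,he}, the connection with the tail $\sigma$-field is in \cite{ej}, and links are estimated nonparametrically in \cite{gktw}. With several latent variables, \cite{clz,fang,cx} treat models that have a linear predictor and a known response function, where rotations are removed by structural zeros or are left in place. In \cite{hl}, a vine copula for the factors of a linear model is used to choose a rotation. In linear independent component analysis, non-normality removes the rotation \cite{comon}. For nonlinear mixing, independence is not enough \cite{hp}, and positive results assume sparsity, auxiliary variables or linear independence of derivatives \cite{lach,zheng}. Differentiating an identity between two representations is the method of \cite{lach} for additive models. Here the latent variables act by compositions that need not commute, and we derive the structure of the degenerate cases instead of excluding them by a rank condition.

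Section \ref{sec-model} has the model and assumptions, and Section \ref{sec-recover} shows that the latent variables are functions of the observed sequence. Section \ref{sec-main} has the main theorems and the exceptional models. Section \ref{sec-estimation} gives consistency with unknown families, and Section \ref{sec-bifactor} treats bi-factor models. Section \ref{sec-discussion} lists remaining problems. The longer proofs are in the Appendices.

\section{Factor copula models and super-populations}\label{sec-model}

A bivariate copula $C$ is represented by its conditional cdf $h(u|v)=\p C(u,v)/\p v$, which we call a \emph{link}. Write $h_v=h(\cdot|v)$, so that $v\mapsto h_v^{-1}(e)$ is the conditional quantile of order $e$. Every link satisfies
\begin{equation}\label{eq-margin}
\int_0^1h(u|v)\,\dd v=u .
\end{equation}

\textbf{$p$-factor copula model.} Let $\Vb=(V_1,\ldots,V_p)$ have independent $U(0,1)$ components. For a $p$-tuple of links $\theta=(h_1,\ldots,h_p)$, put
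\begin{equation}\label{eq-F}
F_\theta(\cdot|\vb)=h_p(\cdot|v_p)\circ\cdots\circ h_1(\cdot|v_1).
\end{equation}
Given $\Vb=\vb$, the observed variables $U_1,U_2,\ldots$ are independent, and $U_j$ has cdf $F_{\theta_j}(\cdot|\vb)$, where $\theta_j=(h_{j1},\ldots,h_{jp})$. This is the model of \cite{kj13}. We refer to the index $k$ of $h_{jk}$ as the \emph{level}. Replacing $V_k$ by $1-V_k$, and every $h_{jk}(u|v)$ by $h_{jk}(u|1-v)$, does not change the model. We call this a \emph{reflection} of the $k$th latent variable.

\textbf{Regular links.} A link is \emph{regular} if $h$ is real analytic on $(0,1)^2$, the density $\p h/\p u$ is positive, each $h_v$ maps $(0,1)$ onto itself, and the conditional median is weakly monotone in $v$. Nothing is required at the boundary of the square, so tail dependence is allowed.

A \emph{library} is a set of regular links that is compact for locally uniform convergence of the densities. By Scheff\'e's lemma, this convergence implies locally uniform convergence of the links. An example is a finite union of the usual parametric families, with parameters in compact sets.

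\textbf{Super-population.} The \emph{population} $\mathcal S$ of a model is the set of limit points of the sequence $(\theta_j)$. If the $\theta_j$ are sampled independently from a distribution on tuples from a library, then $\mathcal S$ is almost surely the support of that distribution.

\begin{assumption}\label{ass}
The links belong to a library, and there are sets of links $\A_1,\ldots,\A_p$ with the following properties.
\begin{itemize}
\item[(a)] $\A_1\times\cdots\times\A_p\subset\mathcal S$.
\item[(b)] For every $k$ and all $v\ne v'$, neither $h_{v'}\circ h_v^{-1}$ nor $h_{v'}^{-1}\circ h_v$ is the same map for all $h\in\A_k$.
\item[(c)] Each $\A_k$ contains a link $h_k^\circ$ none of whose conditional quantiles is constant in $v$. If this link has the location form $h_k^\circ(u|v)=G\{z(u)-a(v)\}$, then the characteristic function of $a(V_k)$ does not vanish on any interval.
\end{itemize}
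\end{assumption}

Part (a) says that some of the links can be crossed. It holds if the link parameters have a positive density on some open box, and the rest of the population is unrestricted. Part (b) says that the links at one level are heterogeneous; it plays the role of a loading matrix of full rank. Two links per level can be enough. The last part of (c) is the usual deconvolution condition. Parts (b) and (c) are verified for the usual families in Appendix \ref{app-families}.

\section{Recovery of the latent variables}\label{sec-recover}

Let $\theta,\tilde\theta\in\prod_k\A_k$. If they differ only at level 1, we call $F_\theta^{-1}\circ F_{\tilde\theta}$ a \emph{lower contrast}. If they agree at all levels below $m$, we call $F_\theta\circ F_{\tilde\theta}^{-1}$ an \emph{upper contrast of order $m$}. Contrasts are analytic functions of $(u,\vb)$.

\begin{lemma}[Recovery from contrasts]\label{lem-contrast}
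Under Assumption \ref{ass}, the following hold.
\begin{itemize}
\item[(a)] The lower contrasts depend only on $v_1$ and determine it.
\item[(b)] The upper contrasts of order $m$ depend only on $(v_m,\ldots,v_p)$ and determine this vector.
\item[(c)] $\Vb$ is almost surely equal to a tail-measurable function of $(U_j)$. In particular, $\e(V_k|U_1,\ldots,U_D)\to V_k$ almost surely as $D\to\infty$.
\end{itemize}
In (a) and (b), countably many contrasts, evaluated at rational $u$, suffice.
\end{lemma}

\begin{proof}
A lower contrast equals $h_{v_1}^{-1}\circ\tilde h_{v_1}$ with $h,\tilde h\in\A_1$. It is the same at $v$ and $v'$ if and only if $h_{v'}\circ h_v^{-1}=\tilde h_{v'}\circ\tilde h_v^{-1}$. So (a) follows from Assumption \ref{ass}(b).

In an upper contrast the levels below $m$ cancel. Tuples that differ only at level $p$ give $h_{v_p}\circ\tilde h_{v_p}^{-1}$, and these maps determine $v_p$ by the other half of Assumption \ref{ass}(b). Tuples that differ only at level $p-1$ then give a known conjugate of the corresponding map for $v_{p-1}$, and so on. By continuity, countable dense subsets of the $\A_k$ are enough.

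For $\theta\in\mathcal S$, take a subsequence with $\theta_j\to\theta$. By the strong law of large numbers given $\Vb$, the empirical cdf of the $U_j$ along this subsequence converges almost surely to $F_\theta(\cdot|\Vb)$. Part (b) with $m=1$ and martingale convergence now give (c).
\end{proof}

The lemma uses knowledge of which variables have nearly the same links. A second representation of the same distribution would match the variables differently. The lemma applies, for example, to Gaussian models, so it does not imply identifiability.

\section{Identifiability of latent variables and linking copulas}\label{sec-main}

\subsection{Linear pairs of levels}

\begin{definition}\label{def-linear}
Levels $k$ and $k+1$ form a \emph{linear pair} if all $h\in\A_k$ and $h'\in\A_{k+1}$ can be written as
\begin{equation}\label{eq-linear}
h(u|v)=H\left\{\frac{g_h(u)-a_h(v)}{\sigma(v)}\right\},\qquad
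h'(u|v)=G_{h'}\left\{\frac{H^{-1}(u)-b_{h'}(v)}{\tau(v)}\right\},
\end{equation}
where $H$, $\sigma>0$ and $\tau>0$ do not depend on the links. All functions are analytic, and $H$, $G_{h'}$, $g_h^{-1}$ are cdfs with positive densities on $\mathbb R$.
\end{definition}

For $p=2$, this means that a variable with links $(h,h')$ satisfies
\begin{equation}\label{eq-stoch}
g_h(U)=a_h(V_1)+\sigma(V_1)\{b_{h'}(V_2)+\tau(V_2)\,\epsilon\},\qquad \epsilon\sim G_{h'} .
\end{equation}
After a transform of each margin, this is an additive factor model with a common volatility. Two Gaussian levels form a linear pair with $H=\Phi$ and $\sigma=\tau=1$. A level of $t_\nu$ links followed by a level of $t_{\nu+1}$ links forms a linear pair in which $H$ is the $t_{\nu+1}$ cdf.

\subsection{General links}

\begin{theorem}[Identifiability of $p$-factor copula models]\label{thm-main}
Consider a $p$-factor copula model that satisfies Assumption \ref{ass}, and suppose that no two consecutive levels form a linear pair. Let a $q$-factor copula model, with $q\le p$, latent vector $\Wb$ and links $h'_{jk}$ from any library, give the same distribution of $(U_j)$. Then $q=p$. After reflecting some of the $W_k$, we have $h'_{jk}=h_{jk}$ for all $j$ and $k$, and $\Wb$ and $\Vb$ are almost surely the same function of $(U_j)$.
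\end{theorem}

\begin{remark}
The proof is in Appendices \ref{app-local} and \ref{app-main}. The second model is not required to satisfy Assumption \ref{ass}, and its library can be unrelated to that of the first. The restriction $q\le p$ is needed because an idle latent variable can always be added. The conclusion covers every observed variable, including those whose links are far from the sets $\A_k$.
\end{remark}

\begin{remark}
Both links in \eqref{eq-linear} say that a monotone transform of $U$ is a location-scale function of $V$ and independent noise. Hence one link in $\A_k$ without this property rules out both linear pairs that involve level $k$.
\end{remark}

\subsection{The usual parametric families}

By a \emph{standard family} we mean the Gaussian family, the $t_\nu$ family for a fixed $\nu>0$, or one of the Frank $(\vartheta>0)$, Clayton $(\vartheta>0)$, Gumbel $(\vartheta>1)$, Joe $(\vartheta>1)$ and BB1 $(\vartheta>0,\delta>1)$ families, possibly reflected in one or both arguments; see \cite{joe14}.

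\begin{theorem}[Complete answer for standard families]\label{thm-families}
Let each $\A_k$ be a finite union of sets, each consisting of the links of a standard family with parameter in a compact box with nonempty interior. Let the $\theta_j$ be sampled independently from a distribution with support $\prod_k\A_k$. Then, almost surely, the conclusion of Theorem \ref{thm-main} fails for some second model if and only if, for some $k<p$, one of the following holds:
\begin{itemize}
\item[(i)] all links in $\A_k$ and $\A_{k+1}$ are Gaussian;
\item[(ii)] for some $\nu$, all links in $\A_k$ are $t_\nu$ and all links in $\A_{k+1}$ are $t_{\nu+1}$.
\end{itemize}
In these cases there is a continuum of representations, obtained by rotating two latent variables.
\end{theorem}

\begin{remark}
The proof is in Appendix \ref{app-families}. The rotation in (ii) comes from the vine representation of the multivariate $t$ distribution \cite{sjc}; the new assertion is that there is no other ambiguity. For example, the two-factor models Gaussian--Gumbel, Frank--Frank, Clayton--Clayton and $t_\nu$--$t_\nu$ are all identifiable. So is a three-factor model with a BB1 level between two Gaussian levels.
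\end{remark}

\subsection{A non-elliptical exception}\label{sec-gamma}

In Theorem \ref{thm-main}, linear pairs cannot be replaced by elliptical pairs. Let $E_1,E_2,E'_1,E'_2,\ldots$ be standard exponential variables and $N_1,N_2,\ldots$ standard normal variables, all independent. Let $(\alpha_j,\beta_j)$ take each value in $\{3,4\}\times\{1,2\}$ infinitely often, and define
\begin{equation}\label{eq-gamma1}
Z_j=\alpha_j\log E_1-\beta_j\log E_2+\epsilon_j,\qquad \epsilon_j=N_j-(3-\beta_j)\log E'_j .
\end{equation}
The sum $S=E_1+E_2$ and the ratio $B=E_1/S$ are independent. This is the property that characterizes gamma distributions in \cite{lukacs}. In terms of these variables,
\begin{equation}\label{eq-gamma2}
Z_j=(\alpha_j-\beta_j)\log S+\{\alpha_j\log B-\beta_j\log(1-B)\}+\epsilon_j .
\end{equation}
Thus the copula of $(Z_j)$ has two different two-factor representations. In both, all links are regular and stochastically increasing, and the first satisfies Assumption \ref{ass}; see Appendix \ref{app-gamma}. Model \eqref{eq-gamma1} is a linear factor model with independent non-Gaussian factors. So, in contrast with \cite{comon}, non-normality of the factors does not give identifiability among factor copulas.

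\section{Consistency with unknown linking copula families}\label{sec-estimation}

Suppose that there is a sample of size $N$ of the first $D$ variables, with unknown continuous margins. Let $\widehat C_d$ be the empirical copula of the first $d$ variables. Let $\mathcal L$ be any library that contains the true links. For a sequence $\bm\theta$ of $p$-tuples from $\mathcal L$, let $C_d^{\bm\theta}$ be the copula of the first $d$ variables. Let $\widehat{\bm\theta}$ minimize
\[
Q(\bm\theta)=\sum_{d=1}^D2^{-d}\,\|C_d^{\bm\theta}-\widehat C_d\|_\infty ,
\]
with the tuples beyond the $D$th chosen arbitrarily. For a new observation $(U_j)$ on the uniform scale, with latent vector $\Vb$, define the proxy $\widetilde V_{kd}=\e_{\widehat{\bm\theta}}(V_k|U_1,\ldots,U_d)$.

\begin{corollary}[Consistency of links and proxies]\label{cor-consistent}
Assume the conditions of Theorem \ref{thm-main}, and let $N,D\to\infty$ at any relative rate. Almost surely, every limit point of $\widehat{\bm\theta}$ in the product topology is the true sequence of links, up to reflections. Also, for each $k$,
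\[
\lim_{d\to\infty}\limsup_{N,D\to\infty}\ \min\bigl\{\e|\widetilde V_{kd}-V_k|,\ \e|1-\widetilde V_{kd}-V_k|\bigr\}=0,
\]
where the expectations are over the new observation.
\end{corollary}

\begin{proof}
Each $\widehat C_d$ is uniformly consistent, so $Q$ tends to zero at the true sequence, and hence at $\widehat{\bm\theta}$. The space of sequences is compact, and $C_d^{\bm\theta}$ is continuous in $\bm\theta$. Every limit point therefore gives the true distribution of $(U_j)$, and Theorem \ref{thm-main} applies to it.

Along a convergent subsequence, the fitted density of $(U_1,\ldots,U_d,\Vb)$ converges pointwise, and so in $L^1$. After the appropriate reflections, $\widetilde V_{kd}$ then converges in $L^1$ to $\e(V_k|U_1,\ldots,U_d)$. Now apply Lemma \ref{lem-contrast}(c).
\end{proof}

\section{Bi-factor and oblique factor copula models}\label{sec-bifactor}

In a bi-factor model, the variables $U_{jg}$ of group $g$ follow a two-factor model with latent variables $(V_0,V_g)$. Theorem \ref{thm-main} applies to each group. If a group satisfies Assumption \ref{ass} and its two levels are not a linear pair, then that group alone separates the global latent variable from the group latent variable. This is impossible for a Gaussian group.

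Theorem 1 of \cite{fj} shows that a Gaussian bi-factor model with a rank-deficient loading matrix is an oblique factor model. The next result is a copula counterpart. It does not use Assumption \ref{ass}, and groups can be finite or infinite.

\begin{theorem}[Collapse of a bi-factor model]\label{thm-bifactor}
Consider a bi-factor copula model with finitely many groups and regular links, none of which has a constant conditional quantile. For each group $g$, exactly one of the following holds.
\begin{itemize}
\item[(i)] The map from $(v_0,v_g)$ to the conditional cdfs of the group has rank two almost everywhere.
\item[(ii)] There are strictly monotone analytic functions $a_g,b_g,f_{jg}$ such that $f_{jg}(U_{jg})=a_g(V_0)+b_g(V_g)+\epsilon_{jg}$ for all $j$, where the $\epsilon_{jg}$ are independent of each other and of the latent variables.
\end{itemize}
If (ii) holds for every group, the model is an oblique factor copula model with latent variables $a_g(V_0)+b_g(V_g)$, and $V_0$ is not a function of the observed variables.
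\end{theorem}

The proof is in Appendix \ref{app-bifactor}.

\section{Discussion and further research}\label{sec-discussion}

Under Assumption \ref{ass}, a second set of latent variables can exist only if two consecutive levels are linear. For the usual tail-dependent Archimedean links, the latent variables and their order are features of the observed distribution. A rotated Gaussian fit can then provide starting values, but the rotation is not the analyst's to choose. Several problems remain.

(a) For general links, a linear pair is shown to be necessary for non-identifiability; an exact criterion is obtained only for the standard families. A list of all non-identifiable linear pairs would have to include independence properties such as the one in Section \ref{sec-gamma}.

(b) The results concern the limit $D\to\infty$. Corollary \ref{cor-consistent} gives no rate, and its estimator is not meant for computation. Rates should deteriorate near a linear pair, for example for $t$ links with large degrees of freedom.

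(c) The proof uses analytic links and the crossing in Assumption \ref{ass}(a). We do not know how far either can be weakened.

\renewcommand{\thesection}{\Alph{section}}
\setcounter{section}{0}
\section*{Appendices}

\section{Derivations for the exceptional models}

\subsection{Gaussian and Student $t$ rotations}\label{app-t}

Let $T_\nu$ be the $t_\nu$ cdf and $s_\nu(y)=\{(\nu+y^2)/(\nu+1)\}^{1/2}$. The Gaussian case is $\nu=\infty$, with $s_\infty=1$. With $x=T_\nu^{-1}(u)$ and $y=T_\nu^{-1}(v)$, the $t_\nu$ link with correlation $\rho$ is
\begin{equation}\label{eq-tlink}
h(u|v)=T_{\nu+1}\left\{\frac{x-\rho y}{(1-\rho^2)^{1/2}s_\nu(y)}\right\}.
\end{equation}
Let $h'$ be a $t_{\nu+1}$ link with correlation $\rho'$. Put $y_1=T_\nu^{-1}(V_k)$ and $y_2=s_\nu(y_1)T_{\nu+1}^{-1}(V_{k+1})$. Then $\yb=(y_1,y_2)^T$ has the spherical bivariate $t_\nu$ distribution. With $\bm\lambda=(\rho,\rho'(1-\rho^2)^{1/2})^T$, substitution gives
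\[
h'\{h(u|V_k)|V_{k+1}\}=T_{\nu+2}\left[\frac{x-\bm\lambda^T\yb}{\{(1-\|\bm\lambda\|^2)(\nu+\|\yb\|^2)/(\nu+2)\}^{1/2}}\right].
\]
Apply the same rotation to $\yb$ and to the vector $\bm\lambda$ of every variable. This leaves the composite map and the distribution of $\yb$ unchanged, and it does not affect the other levels. Since $\|\bm\lambda\|$ is preserved, the new correlations stay in a compact subset of $(-1,1)$.

\subsection{The model in Section \ref{sec-gamma}}\label{app-gamma}

Any model $Z=a(V_1)+b(V_2)+\epsilon$ has links of the form \eqref{eq-linear} with $\sigma=\tau=1$. Here $g^{-1}$, $H$ and $G$ are the cdfs of $Z$, $b(V_2)+\epsilon$ and $\epsilon$. In \eqref{eq-gamma1} and \eqref{eq-gamma2}, the normal summand makes these cdfs analytic with positive densities. Take $V_2$ to be decreasing in $E_2$, and the other latent variables to be increasing in $E_1$, $S$ and $B$. Then $a$ and $b$ are strictly increasing. Each representation uses finitely many links, and they are regular.

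In \eqref{eq-gamma1}, $H$ is the cdf of $N_1-\log E'_1-2\log E'_2$ for both values of $\beta$. So the first link depends only on $\alpha$, the second only on $\beta$, and Assumption \ref{ass}(a) holds. Part (c) holds because $\log E_1$ has characteristic function $\Gamma(1+i\omega)$.

For (b), let $d\ne0$ be the change in $\log E_1$ or $-\log E_2$ between $v$ and $v'$. In the coordinate $H^{-1}$, the map $h_{v'}\circ h_v^{-1}$ at level 1 is a translation by $-\alpha d$, and $h_{v'}^{-1}\circ h_v$ at level 2 is a translation by $\beta d$. The upper tails of $Z_j$ and $\epsilon_j$ are asymptotic to constant multiples of $e^{-x/2}$ and $e^{-x/(3-\beta)}$. As $u\to1$, the two remaining maps therefore multiply $1-u$ by $e^{-\alpha d/2}$ and $e^{\beta d/(3-\beta)}$ asymptotically. In all four cases the map depends on the link.

\section{Main proofs in Sections \ref{sec-main} and \ref{sec-bifactor}}

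We repeatedly use the fact that an analytic function on a connected open set vanishes identically if it vanishes on a set of positive measure.

\subsection{Quantile velocities}\label{app-local}

Regard a function $Z$ on $(0,1)$ as the vector field $Z(u)\p_u$. Write $[Z_1,Z_2]=Z_1\p_uZ_2-Z_2\p_uZ_1$. For an increasing diffeomorphism $g$, write $g^*Z=(Z\circ g)/\p_ug$. For analytic fields, $[Z_1,Z_2]=0$ if and only if $Z_1$ and $Z_2$ are linearly dependent.

The \emph{input velocity} and \emph{output velocity} of a link are
\[
\xi(u,v)=-\frac{\p_vh(u|v)}{\p_uh(u|v)},\qquad \eta(e,v)=-(\p_vh)\{h_v^{-1}(e)|v\}.
\]
They satisfy $\xi=h_v^*\eta$. The quantile $u=h_v^{-1}(e)$ solves $\dd u/\dd v=\xi(u,v)$, and $e=h_v(u)$ solves $\dd e/\dd v=-\eta(e,v)$. Hence $\xi$ determines the maps $h_{v'}^{-1}\circ h_v$, and $\eta$ determines the maps $h_{v'}\circ h_v^{-1}$. By Assumption \ref{ass}(b), neither velocity is the same for all links in $\A_k$. Direct differentiation gives, for a field $Z$ that depends on $v$,
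\begin{equation}\label{eq-lie}
\p_v(h_v^*Z)=h_v^*(\p_vZ-[\eta,Z]).
\end{equation}

For a tuple $\theta$, let $X_k=-\p_{v_k}F_\theta/\p_uF_\theta$. Then $X_k=(h_{k-1}\circ\cdots\circ h_1)^*\xi_k$, where $h_i$ is evaluated at $v_i$ and $\xi_k$ is the input velocity of $h_k$ at $v_k$. For $k\ge2$, let $X_k^+$ be the same field for the tuple $(h_2,\ldots,h_p)$, so that $X_k=h_1^*X_k^+$.

\begin{lemma}\label{lem-local}
Let $\A_1,\ldots,\A_p$ satisfy Assumption \ref{ass}(b) and (c). Let $\alpha=\sum_k\alpha_k\p_{v_k}$ and $\beta=\sum_k\beta_k\p_{v_k}$ be analytic vector fields on a connected open subset of $(0,1)^p$, with $\alpha\not\equiv0$ and $\beta_1\equiv1$. If $p\ge2$, suppose that $\alpha_2$ and $\beta_2$ are not both identically zero. Assume that
\[
\beta\Bigl(\sum_k\alpha_kX_k\Bigr)=0\quad\text{for every }\theta\in\textstyle\prod_k\A_k .
\]
Then either levels 1 and 2 form a linear pair, or $\alpha_k\equiv0$ for all $k\ge2$ and
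\begin{equation}\label{eq-location}
h_1^\circ(u|v)=G\{z(u)-a(v)\},
\end{equation}
with $z$ an increasing bijection onto $\mathbb R$ and $a$ strictly monotone.
\end{lemma}

\begin{proof}
Let $l$ be the largest index with $\alpha_l\not\equiv0$.

\emph{Case $l=1$.} Take $h_1=h_1^\circ$. The field $\alpha_1\xi_1$ is constant along integral curves of $\beta$, and these curves are parametrized by $v_1$. So the fields $\xi_1(\cdot,v)$ are proportional for $v$ in an interval. By analyticity, $\xi_1(u,v)=a'(v)\xi_0(u)$ on $(0,1)^2$. A zero of $\xi_0$ would be a constant quantile, so we may take $\xi_0>0$. With $z=\int\dd u/\xi_0$ and $a(1/2)=0$, the quantiles satisfy
\[
z\{h_v^{-1}(e)\}=a(v)+z\{h_{1/2}^{-1}(e)\}.
\]
The function $a$ is analytic, non-constant and, by the condition on the median, monotone. The range of $z$ is invariant under translation by $a(v)$, so it is $\mathbb R$. This gives \eqref{eq-location}.

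\emph{Case $l\ge2$.} Let $\eta$ be the output velocity of $h_1$ at $v_1$, and put $P=\sum_{k=2}^l\alpha_kX_k^+$. Then $\sum_k\alpha_kX_k=h_1^*(\alpha_1\eta+P)$. By \eqref{eq-lie}, the hypothesis is
\begin{equation}\label{eq-star}
[\eta,P]=\beta(\alpha_1\eta)+\beta P .
\end{equation}
Here $\eta$ involves only $h_1$, $P$ involves only $(h_2,\ldots,h_l)$, and $\alpha,\beta$ do not involve the links. Let $\hat\eta$ be the difference of $\eta$ for two choices of $h_1$. Let $\hat P$ be the difference of $P$ for two choices of $h_l$, with the other links fixed. Differencing \eqref{eq-star} gives
\begin{equation}\label{eq-diff}
[\eta,\hat P]=\beta\hat P,\qquad [\hat\eta,P]=\beta(\alpha_1\hat\eta),\qquad [\hat\eta,\hat P]=0 .
\end{equation}
We have $\hat P=\alpha_lL^*\hat\xi_l$, where $L=h_{l-1}\circ\cdots\circ h_2$ (the identity if $l=2$) and $\hat\xi_l$ is a difference of input velocities. By analyticity, the last equation gives $[\hat\eta,L^*\hat\xi_l]=0$ for all $\vb\in(0,1)^p$ and all choices of links. Neither family of fields is identically zero, and the two families depend on different latent variables and different links. Hence all the $\hat\eta$ and all the $L^*\hat\xi_l$ are multiples of one analytic field $\zeta\not\equiv0$.

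From now on fix two links at level $l$ with $\hat\xi_l\not\equiv0$, and write $\hat P=c(\vb)\zeta$. On the open set where $c\neq0$, the first equation in \eqref{eq-diff} gives
\begin{equation}\label{eq-normal}
[\eta,\zeta]=(\beta c/c)\,\zeta .
\end{equation}
Suppose that $\zeta(e_0)=0$. Then $\p_u\zeta/\zeta$ has a pole at $e_0$, and \eqref{eq-normal} forces $\eta(e_0,v_1)=0$ for $v_1$ in an interval, hence for all $v_1$. For $h_1=h_1^\circ$ this is a constant quantile, which is excluded. So we may take $\zeta>0$ and use the coordinate $z=\int\dd u/\zeta$, in which $\zeta=\p_z$.

Call a field $(m+nz)\p_z$ \emph{affine with slope $n$}. By \eqref{eq-normal} and analyticity, every $\eta$ is affine. Its slope does not depend on $h_1$, because the differences $\hat\eta$ have slope zero. Next choose two links at level 1 with $\hat\eta=\kappa(v_1)\p_z$ and $\kappa\not\equiv0$. The second equation in \eqref{eq-diff} shows that $P$ is affine with slope $\beta(\alpha_1\kappa)/\kappa$ where $\kappa\ne0$. This slope does not depend on $(h_2,\ldots,h_l)$.

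We claim that $\xi_2$ is affine, with a slope that does not depend on $h_2$. If $l=2$, this follows from $P=\alpha_2\xi_2$. Suppose that $l>2$, and fix the links $h_3,\ldots,h_{l-1}$. The fields $(h_{l-1}\circ\cdots\circ h_3)^*\hat\xi_l$ pull back under $h_2$ to multiples of $\zeta$. They are therefore of the form $c_1(v_3,\ldots,v_l)\zeta_1$, for a single field $\zeta_1$ without zeros, and
\[
h_2(\cdot|v_2)^*\zeta_1=s_{h_2}(v_2)\,\zeta,\qquad c=\alpha_l\,s_{h_2}(v_2)\,c_1 .
\]
Thus $h_2(\cdot|v_2)$ is an affine map from the coordinate $z$ to the coordinate $z_1=\int\dd u/\zeta_1$. It follows that $\xi_2$ is affine with slope $\lambda_{h_2}=s'_{h_2}/s_{h_2}$. There are two possibilities.
\begin{itemize}
\item $\beta_2\not\equiv0$. By \eqref{eq-normal}, the ratio $\beta c/c=\beta\alpha_l/\alpha_l+\beta_2\lambda_{h_2}+\beta c_1/c_1$ does not depend on $h_2$. So neither does $\lambda_{h_2}$.
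\item $\alpha_2\not\equiv0$. Write $P=\alpha_2\xi_2+h_2^*\Xi$, where $\Xi$ does not involve $h_2$. Then $h_2^*\Xi$ is affine in $z$, so $\Xi$ is affine in $z_1$ with the same slope. The slopes of $P$ and $\Xi$ do not depend on $h_2$, so neither does $\lambda_{h_2}$.
\end{itemize}
This proves the claim.

Finally, solve the linear equations $\dd e/\dd v=-\eta$ and $\dd u/\dd v=\xi_2$ in the coordinate $z$. For $h\in\A_1$ and $h'\in\A_2$ we get
\[
z\{h(u|v)\}=\frac{z\{h_{1/2}(u)\}-a_h(v)}{\sigma(v)},\qquad
z\{(h'_v)^{-1}(e)\}=b_{h'}(v)+\tau(v)\,z\{(h'_{1/2})^{-1}(e)\}.
\]
The functions $\sigma$ and $\tau$ are determined by the slopes, so they do not depend on the links. By Assumption \ref{ass}(b), $a_h$ does depend on $h$. Hence the range of $z$ is invariant under a non-zero translation, and it is $\mathbb R$. This is \eqref{eq-linear} with $H=z^{-1}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm-main}}\label{app-main}

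We first prove a statement about changes of latent variables.

\begin{proposition}\label{prop-rigid}
Let $\A_1,\ldots,\A_p$ be subsets of a library that satisfy Assumption \ref{ass}(b) and (c), with no consecutive linear pair. Let $\Wb$ be uniform on $(0,1)^q$, $q\le p$, and let $\Vb=\Psi(\Wb)$ be uniform on $(0,1)^p$. Suppose that for each $\theta\in\prod_k\A_k$ there is a $q$-tuple $\theta'$ of regular links with
\begin{equation}\label{eq-match}
F_\theta(\cdot|\Vb)=F_{\theta'}(\cdot|\Wb)\quad\text{almost surely}.
\end{equation}
Then $q=p$ and, for each $k$, either $V_k=W_k$ almost surely or $V_k=1-W_k$ almost surely.
\end{proposition}

\begin{proof}
Parts (a) and (b) of Lemma \ref{lem-contrast} use only Assumption \ref{ass}(b), so they are available. Write $\Wb=(W_1,\Yb)$.

\emph{Step 1: $\Psi$ is locally analytic.} By Lemma \ref{lem-contrast}(b), a countable family of functions $\vb\mapsto F_\theta(u|\vb)$ separates points. Some $p$ of them form a map $f$ whose Jacobian determinant is not identically zero. Otherwise, near a point of maximal rank, all of them would be constant along a curve. Hence $f(\Vb)$ has a density. By \eqref{eq-match}, $f(\Vb)=\tilde f(\Wb)$ for an analytic map $\tilde f:(0,1)^q\to\mathbb R^p$. Sard's theorem shows that $q=p$ and that the Jacobian determinant of $\tilde f$ is not identically zero.

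Both determinants vanish only on null sets. Cover the complements by countably many open balls on which $f$, respectively $\tilde f$, is a diffeomorphism. At almost every $\wb$, $\Psi$ agrees with one of the countably many analytic diffeomorphisms $\psi=f^{-1}\circ\tilde f$ obtained from two such balls. Write the domain of each $\psi$ as a countable union of open boxes, and keep the boxes in which $\Psi=\psi$ on a set of positive measure. We call these boxes \emph{patches}; they cover almost every $\wb$. On a patch, analyticity gives
\begin{equation}\label{eq-patch}
F_\theta\{\cdot|\psi(\wb)\}=F_{\theta'}(\cdot|\wb)\quad\text{for all }\wb\text{ and }\theta.
\end{equation}
Since the countable family separates points, $\Psi=\psi$ almost everywhere on the patch.

If $p=1$, go to Step 5. In Steps 2--4 we assume $p\ge2$.

\emph{Step 2: from a set of positive measure to the whole cube.} We claim the following.
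\begin{itemize}
\item[(G1)] If $V_1$ equals a function of $W_1$ with positive probability, then it does so almost surely.
\item[(G2)] If $(V_m,\ldots,V_p)$ equals a function of $\Yb$ with positive probability, then it does so almost surely.
\end{itemize}
By \eqref{eq-match}, each contrast at $\Vb$ is almost surely an analytic function of $\Wb$, defined on the whole cube. In (G1), each lower contrast agrees with a function of $w_1$ on a set of positive measure. By Fubini's theorem and analyticity, it is constant in $\yb$ for a set of $w_1$ of positive measure, and hence for all $w_1$. Now apply Lemma \ref{lem-contrast}(a). The proof of (G2) is the same, with upper contrasts.

\emph{Step 3: the local alternatives.} Fix a patch and use $\vb=\psi(\wb)$ as coordinates on it. Let $\alpha=\p/\p w_1$, with components $\alpha_k=\p v_k/\p w_1$. Differentiating \eqref{eq-patch} shows that $\sum_k\alpha_kX_k$ is the input velocity of the first link of $\theta'$. It therefore depends on $\vb$ only through $w_1$. Consider two properties of the patch:
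\[
\text{(C) }\ v_1\text{ depends only on }w_1;\qquad\text{(D) }\ \alpha_k\equiv0\text{ for all }k\ge2 .
\]

Suppose that (C) fails. On a smaller open set, the kernel of $\dd w_1$ differs from that of $\dd v_1$. If $\alpha_2\equiv0$, it also differs from that of $\dd v_2$, because $\dd w_1(\alpha)=1$. Hence, locally, there is an analytic field $\beta$ in the kernel of $\dd w_1$ with $\beta_1=1$, and with $\beta_2\ne0$ if $\alpha_2\equiv0$. By Lemma \ref{lem-local}, (D) holds and $h_1^\circ$ has the form \eqref{eq-location}.

Suppose that (C) holds and (D) fails. Then $w_1$ and $\alpha_1$ are locally functions of $v_1$. Hence so is the field $P=\sum_{k\ge2}\alpha_kX_k^+$. Fix $v_1$ such that $(\alpha_2,\ldots,\alpha_p)$ is not identically zero on the corresponding slice. Apply Lemma \ref{lem-local} to levels $2,\ldots,p$, with $\beta=\p_{v_2}+\p_{v_3}$, or $\beta=\p_{v_2}$ if $p=2$. We conclude that $\alpha_k\equiv0$ for all $k\ge3$, and that $h_2^\circ$ has the form \eqref{eq-location}.

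\emph{Step 4: both (C) and (D) hold.} Suppose not. Put $k=1$ if (C) fails and $k=2$ if (D) fails. Let $\Vb_-=(V_1,\ldots,V_{k-1})$ and $\Vb_+=(V_{k+1},\ldots,V_p)$, either of which may be empty. By Steps 2 and 3, $\Vb_-$ is a function of $W_1$, $\Vb_+$ is a function of $\Yb$, and $h_k^\circ(u|v)=G\{z(u)-a(v)\}$. Put $T=a(V_k)$.

Use \eqref{eq-match} for a tuple with $k$th link $h_k^\circ$, and move the other links to the right side. This gives
\[
h_k^\circ(\cdot|V_k)=M(\Yb)\circ K(W_1),
\]
where $M$ and $K$ take values in the increasing bijections of $(0,1)$. The map $J(w,\yb)=M(\yb)\circ K(w)$ satisfies
\[
J(w,\yb)=J(w^0,\yb)\circ J(w^0,\yb^0)^{-1}\circ J(w,\yb^0).
\]
Since $J=G(z-T)$ almost everywhere, $T(w,\yb)=T(w^0,\yb)-T(w^0,\yb^0)+T(w,\yb^0)$ for almost all arguments. Fixing a suitable $(w^0,\yb^0)$, we get $T=\Gamma+\Delta$, with $\Gamma$ a function of $W_1$ and $\Delta$ a function of $\Yb$.

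The variable $T$ is independent of $(\Vb_-,\Vb_+)$. Therefore
\[
\e(e^{i\omega T})=\e(e^{i\omega\Gamma}|\Vb_-)\;\e(e^{i\omega\Delta}|\Vb_+)\quad\text{almost surely}.
\]
The two factors are independent. When the left side is non-zero, each factor must be almost surely constant. By Assumption \ref{ass}(c), this happens for a dense set of $\omega$. Hence $\Gamma$ is independent of $\Vb_-$, and $\Delta$ is independent of $\Vb_+$.

If $k=1$, the Jacobian matrix of $\psi$ is block triangular on every patch, so $\yb\mapsto\vb_+$ is locally injective there. Off a null set this map is countable-to-one, and so the conditional distribution of $\Delta$ given $\Vb_+$ is discrete. By independence, $\Delta$ has an atom. Since $a$ is strictly monotone, $V_1$ equals a function of $W_1$ with positive probability. Then (G1) gives (C), a contradiction.

If $k=2$, the same argument applied to $w_1\mapsto v_1$ shows that $\Gamma$ has an atom. So $(V_2,\ldots,V_p)$ equals a function of $\Yb$ with positive probability. Then (G2) gives (D), a contradiction.

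\emph{Step 5: removing the first level.} By Steps 2 and 4, or trivially if $p=1$, $V_1$ is a function of $W_1$ and $(V_2,\ldots,V_p)$ is a function of $\Yb$. Take conditional expectations given $W_1$ in \eqref{eq-match}. By \eqref{eq-margin}, the first links of $\theta$ and $\theta'$ satisfy
\begin{equation}\label{eq-first}
h_1(\cdot|V_1)=h_1'(\cdot|W_1)\quad\text{almost surely}.
\end{equation}
For $h_1=h_1^\circ$, the conditional medians on both sides are analytic, monotone and non-constant. So $V_1$ is a strictly monotone function of $W_1$. As both are uniform, $V_1=W_1$ or $V_1=1-W_1$.

Cancelling \eqref{eq-first} in \eqref{eq-match} gives the hypothesis of the proposition for levels $2,\ldots,p$ and latent vector $\Yb$. Induction on $p$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
Generate $\Wb$ and $(U_j)$ from the second model. Define $\Vb$ by applying the tail-measurable function in Lemma \ref{lem-contrast}(c) to $(U_j)$. Then $\Vb$ and $(U_j)$ have the joint distribution of the first model. Given $\Wb$, the $U_j$ are independent. By Kolmogorov's zero-one law, $\Vb=\Psi(\Wb)$ almost surely for a measurable $\Psi$.

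Let $\theta\in\prod_k\A_k$. Choose a subsequence along which $\theta_j\to\theta$ and, by compactness, the tuples $\theta'_j$ of the second model converge to some $\theta'$. The empirical cdf along this subsequence converges almost surely to both $F_\theta(\cdot|\Vb)$ and $F_{\theta'}(\cdot|\Wb)$. This is \eqref{eq-match}.

By Proposition \ref{prop-rigid}, $q=p$ and, after reflections, $\Vb=\Wb$. For every $j$, both $F_{\theta_j}(\cdot|\Vb)$ and $F_{\theta_j'}(\cdot|\Vb)$ are then the conditional cdf of $U_j$ given $\Vb$. By continuity they agree everywhere. Integrating over $v_{k+1},\ldots,v_p$ and using \eqref{eq-margin} shows that the composites of the first $k$ links agree, for every $k$. Hence $h_{jk}=h'_{jk}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm-families}}\label{app-families}

\begin{proof}
In cases (i) and (ii), Appendix \ref{app-t} gives the other representations. For the converse, we verify Assumption \ref{ass} and show that there is no other linear pair. Assumption \ref{ass}(a) holds almost surely. Reflecting an argument does not affect the calculations, except that it may exchange the two ends of $(0,1)$.

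\emph{Gaussian and $t$ links.} Use the notation of \eqref{eq-tlink}, and put $z=T_{\nu+1}^{-1}(e)$. The maps $h_{v'}\circ h_v^{-1}$ and $h_{v'}^{-1}\circ h_v$ are
\[
z\mapsto\frac{s_\nu(y)z+\rho(1-\rho^2)^{-1/2}(y-y')}{s_\nu(y')},\qquad
x\mapsto\rho y'+\frac{s_\nu(y')}{s_\nu(y)}(x-\rho y).
\]
Both depend on $\rho$ when $y\ne y'$, because $y/s_\nu(y)$ is strictly increasing. This gives Assumption \ref{ass}(b). Per unit of $y$, the velocities are
\begin{equation}\label{eq-tvel}
\xi=\frac{\rho\nu+xy}{\nu+y^2}\,\p_x,\qquad
\eta=\left\{\frac{\rho}{(1-\rho^2)^{1/2}s_\nu(y)}+\frac{yz}{\nu+y^2}\right\}\p_z,
\end{equation}
with $\xi=\rho\,\p_x$ and $\eta=\rho(1-\rho^2)^{-1/2}\p_z$ if $\nu=\infty$. For $\rho\ne0$ no quantile is constant. The location form occurs only for $\nu=\infty$, and then $a(V)$ is normal. So Assumption \ref{ass}(c) holds.

\emph{Archimedean links.} Let $\varphi$ be the Laplace transform that generates the copula. Put $\Lambda=-\log(-\varphi')$ and $r=1/\Lambda'$. With $x=\varphi^{-1}(u)$ and $y=\varphi^{-1}(v)$,
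\[
h(u|v)=\exp\{\Lambda(y)-\Lambda(x+y)\}.
\]
Since $-\varphi'$ is the Laplace transform of a non-degenerate measure, $\Lambda''<0$ and $r'>0$. Along a conditional quantile,
\[
\dd x/\dd y=\{r(x+y)-r(y)\}/r(y)>0,
\]
so every quantile is strictly increasing in $v$.

Each family is jointly analytic in $(u,v)$ and its parameter, has a connected parameter set, and has the independence copula as a limit. If $h_{v'}\circ h_v^{-1}$ or $h_{v'}^{-1}\circ h_v$ is the same throughout a parameter box, then it is the same throughout the family. By the independence limit it is the identity, so $v=v'$. This gives Assumption \ref{ass}(b).

If $\xi$ is a product of a function of $u$ and a function of $v$, then $r'(x+y)$ is a product of a function of $x$ and a function of $y$. Then $r'$ is an exponential function, and $r(y)$ has the form $c_1+c_2y$ or $c_1+c_2e^{c_3y}$. For the Gumbel, Joe and BB1 families, $r(y)$ is respectively
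\[
\frac{\vartheta y}{y^{1/\vartheta}+\vartheta-1},\qquad
\frac{e^y-1}{e^y-1/\vartheta},\qquad
\frac{\delta y}{\delta-1+(1+1/\vartheta)\,y^{1/\delta}/(1+y^{1/\delta})}.
\]
None has such a form. The first grows like $y^{1-1/\vartheta}$, the second has a pole at $y=-\log\vartheta$, and for the third $r(y)/y$ has different finite positive limits at $0$ and $\infty$. In particular, these links do not have the location form. For the Frank and Clayton families, respectively,
\begin{equation}\label{eq-fc}
\xi(u,v)=\frac{(1-e^{-\vartheta u})(1-e^{-\vartheta(1-u)})}{1-e^{-\vartheta}},\qquad
\xi(u,v)=\frac{u(1-u^\vartheta)}{v}.
\end{equation}
These links have the location form, with $a(V)$ an affine function of a uniform or exponential variable. So Assumption \ref{ass}(c) holds in every case.

\emph{Linear pairs.} Suppose that levels $k$ and $k+1$ form a linear pair, and let $\zeta=H'\circ H^{-1}$.

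Assume first that $\A_{k+1}$ contains a box of an Archimedean family. In the coordinate $H^{-1}$, the map $h_{v'}^{-1}\circ h_v$ is affine with slope $\tau(v')/\tau(v)$ for all parameters in the box. By analyticity this holds throughout the family, and the independence limit shows that $\tau$ is constant. Hence every input velocity in the box is a multiple of $\zeta$. This is impossible for the Gumbel, Joe and BB1 families, where $\xi$ is not a product. It is also impossible for the Frank and Clayton families, where the shape of \eqref{eq-fc} in $u$ changes with $\vartheta$.

So $\A_{k+1}$ contains only $t_{\nu'}$ links, with $\nu'\le\infty$. In a linear pair, differences of input velocities at level $k+1$ are multiples of $\zeta$. By \eqref{eq-tvel}, $H$ is $T_{\nu'}$ up to location and scale. Different degrees of freedom give different tails, so $\nu'$ is the same throughout $\A_{k+1}$.

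Assume next that $\A_k$ contains a box of an Archimedean family. The independence limit now shows that $\sigma$ is constant, so every output velocity in the box is a multiple of $\zeta$. As $x\to0$, we have $1-h\sim x\Lambda'(y)$ and $\p_y(1-h)\sim x\Lambda''(y)$. Thus $\eta(e,v)/(1-e)$ has a finite non-zero limit as $e\to1$. But $\zeta(e)/(1-e)$ tends to $0$ if $\nu'<\infty$, and to $\infty$ if $\nu'=\infty$. By symmetry of $T_{\nu'}$, the same contradiction arises for reflected families as $e\to0$.

So $\A_k$ contains only $t_\nu$ links, with $\nu\le\infty$. Differences of their output velocities are multiples of $\zeta$. By \eqref{eq-tvel}, $H$ is $T_{\nu+1}$ up to location and scale, and hence $\nu'=\nu+1$. This is case (i) or (ii). In all other cases Theorem \ref{thm-main} applies.
\end{proof}

\subsection{Proof of Theorem \ref{thm-bifactor}}\label{app-bifactor}

\begin{proof}
Fix a group. Let $\eta_j$ be the output velocity of the global link of its $j$th variable, and $\xi_j$ the input velocity of its group link. By the formula for $X_k$ in Appendix \ref{app-local}, the rank at $(v_0,v_g)$ is less than two if and only if the families $\{\eta_j(\cdot,v_0)\}_j$ and $\{\xi_j(\cdot,v_g)\}_j$ are linearly dependent. By analyticity, this happens either on a null set or everywhere.

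In the second case, since neither family is identically zero, there are fields $\zeta_j$ and analytic functions $a_g,b_g$ with
\[
\eta_j(\cdot,v_0)=a_g'(v_0)\,\zeta_j,\qquad \xi_j(\cdot,v_g)=b_g'(v_g)\,\zeta_j\quad\text{for all }j.
\]
There are no constant quantiles, so no $\zeta_j$ has a zero. In the coordinate $z_j=\int\dd u/\zeta_j$, the global link sends $u$ to $f_{jg}(u)-a_g(v_0)$, for a strictly monotone $f_{jg}$. The group link is a function of $z_j-b_g(v_g)$. This gives the representation in (ii), and $a_g,b_g$ are strictly monotone by the condition on medians. Conversely, (ii) implies that the rank is at most one.

If (ii) holds for every group, the observed variables depend on the latent variables only through the vector with components $a_g(V_0)+b_g(V_g)$. This is an oblique factor model. Given $V_0=v$, this vector has an almost everywhere positive density on a box that moves continuously with $v$. The conditional distributions for nearby values of $v$ are therefore not mutually singular. So $V_0$ is not a function of this vector, and hence not a function of the observed variables.
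\end{proof}

\end{document}
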